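\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\OP}{\mathcal O_{\mathbb P}}

\begin{document}

\title{Estimation of the Hurst Exponent of a Fractional Brownian Motion Hidden by a Rough Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional Brownian motion is multiplied by an unknown positive function of H\"older regularity $\alpha\ge0$, and the product is sampled at $N$ points. For every $H\in(0,1)$ we show that the minimax rate for estimating the Hurst exponent is exactly $N^{-\rho}$, where $\rho=\min\{\frac{1-H}{2}+\frac{2\alpha H}{4H+1},\frac12\}$. Thus $H$ can be estimated at a polynomial rate even when it is not the H\"older exponent of the observed path, and the rate has no transition at $\alpha=H$. The estimator correlates the path with a clipped copy of itself. We also apply it to a model with an unknown nonlinear link.\\
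\textbf{keywords:} Hurst exponent; hidden fractional Brownian motion; rough amplitude; local time; minimax rate
\end{abstract}

\section{Introduction}

Fractional Brownian motion (fBm) and its multifractional extension are standard models for rough signals, from turbulence to the volatility of asset prices. In such applications the Gaussian process is seldom recorded as it is. Jin, Peng and Schellhorn (2018) therefore studied the hidden model $\Phi(\theta(t)B_{H(t)}(t))$, in which neither the link $\Phi$ nor the amplitude $\theta$ is known. They estimated $H$ from wavelet coefficients, assuming that both functions are of class $C^2$. Since $\theta$ is not observed, its smoothness is hard to check. In this paper we take $H$ constant and ask how much smoothness of $\theta$ is needed, and how the best possible accuracy depends on it.

We use the harmonizable representation
\begin{equation}\label{fbm}
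B_H(t)=c_H\int_\R\frac{e^{\ii t\omega}-1}{|\omega|^{H+1/2}}\dd\widetilde W(\omega),
\end{equation}
where $\widetilde W$ is the Fourier transform of a real white noise and $c_H$ makes $\E B_H(t)^2=|t|^{2H}$. The increments of $Y=\theta B_H$ are
$$
Y(t+h)-Y(t)=\theta(t+h)\big(B_H(t+h)-B_H(t)\big)+B_H(t)\big(\theta(t+h)-\theta(t)\big).
$$
If $\theta$ is a Weierstrass function of exponent $\alpha<H$, the second term dominates, and the pointwise H\"older exponent of $Y$ is $\alpha$ almost everywhere. This suggests that $\alpha>H$ is needed. However, the second term vanishes at the zeros of $B_H$, and a positive amplitude does not move these zeros. By working in a suitable neighborhood of them, we find that the minimax rate from $N$ observations is $N^{-\rho(\alpha,H)}$, with
\begin{equation}\label{rho}
\rho(\alpha,H)=\min\Big\{\frac{1-H}{2}+\frac{2\alpha H}{4H+1},\ \frac12\Big\}.
\end{equation}
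The exponent is affine in $\alpha$ from $\alpha=0$ up to $\alpha=H+1/4$, where it reaches the parametric value. There are no logarithmic factors.

For a constant amplitude, quadratic variations give the rate $N^{-1/2}$ (Istas and Lang 1997; Kent and Wood 1997), which is optimal (Brouste and Fukasawa 2018). Their local versions are studied in Bardet and Surgailis (2013) and Shen and Hsing (2020). Mies and Wilkens (2025) allow a rough scale function, but it stands inside a stochastic integral and does not multiply the path. Gloter and Hoffmann (2007) found the optimal rate under additive noise. Peng and Zhao (2018) extended the hidden model to links $\Phi(t,x)$ of class $C^2$. They also simulated products with an independent rough process, noted that quadratic variations do not apply to them, and left that case for future research. We know of no earlier minimax result for a rough amplitude.

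Several of our ingredients are classical. Statistics concentrated near one level of an fBm appear in Aza\"is (1990) and Podolskij and Rosenbaum (2017), and level crossings were used to estimate roughness by Feuerverger et al.\ (1994). Correlating a Gaussian signal with a clipped copy goes back to Bussgang (1952), and our statistic is a relative of the quadratic covariation of F\"ollmer et al.\ (1995). The clipping function is the primitive of a flat-top kernel (Politis and Romano 1999). The lower bound uses the representation of fBm by pulses (Cioczek-Georges and Mandelbrot 1996) and the multilevel system of hat functions (Oswald 1994).

\subsection{Statistical setting}
Except in Section \ref{link}, the model is
\begin{equation}\label{model}
Y(t)=\theta(t)B_H(t),\qquad t\in[0,1],
\end{equation}
where
\begin{description}
\item[$-$] $H\in(0,1)$ is unknown.
\item[$-$] $\theta$ is an unknown element of the class $\Theta(\alpha,L)$, with $\alpha\in[0,2]$ and $L>1$. This means that $1/L\le\theta\le L$, that $|\theta(t)-\theta(s)|\le L|t-s|^{\min\{\alpha,1\}}$ and, if $\alpha>1$, that $|\theta'(t)-\theta'(s)|\le L|t-s|^{\alpha-1}$. For $\alpha=0$ not even continuity is required.
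\item[$-$] The data are $Y_u=Y(u/N)$, $u=0,\ldots,N$, with $N=2^n$.
\end{description}
The rate depends on $H$, so we fix $H_0\in(0,1)$, measure risks near $H_0$, and put
$$
\rho=\rho(\alpha,H_0),\qquad r_N=N^{-\rho},\qquad b_N=N^{2\rho-1}.
$$
Note that $r_N=(Nb_N)^{-1/2}$. Our estimator uses $\alpha$, but neither $H_0$ nor $L$.

\subsection{Methodology and assumptions}
Write $\widehat f(\omega)=\int e^{-\ii\omega x}f(x)\dd x$ and $\nabla_df(i)=f(i+d)-2f(i)+f(i-d)$. Given a kernel $K$ and a bandwidth $b>0$, put $F(x)=\int_0^xK$ and
\begin{equation}\label{V}
V_d(b)=\sum_{i=d}^{N-d}\nabla_d[Y_\cdot](i)\,\nabla_d[F(Y_\cdot/b)](i),\qquad
\widehat H(b)=\frac12\log_2\frac{V_2(b)}{V_1(b)}.
\end{equation}
We set $\widehat H(b)=1/2$ if the logarithm is undefined. The assumptions are as follows.
\begin{description}
\item[\textbf{(A0):}] $|H-H_0|\le1/n$ and $\theta\in\Theta(\alpha,L)$.
\item[\textbf{(A1):}] $\widehat K$ is even, nonnegative, smooth, compactly supported and equal to $1$ on $[-1,1]$. Hence $K$ is a Schwartz function, $K(0)>0$, and $F$ is odd.
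\item[\textbf{(A2):}] $b$ is deterministic and $b_N/A\le b\le Ab_N$ for a constant $A$.
\end{description}
Assumptions \textbf{(A0)} and \textbf{(A1)} are always in force, and $n$ is large.

\begin{definition}
\begin{description}
\item[(a)] We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on fixed quantities such as $\alpha,L,H_0,K,A$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.
\item[(b)] $Z_n=\OP(x_n)$ means that $\lim_{M\to\infty}\limsup_n\sup\PP(|Z_n|>Mx_n)=0$. Here and below, a supremum without a subscript is over the pairs $(H,\theta)$ in \textbf{(A0)}.
\end{description}
\end{definition}

Here is a heuristic for (\ref{rho}). The statistic $V_d(b)$ essentially uses the $Nb$ or so observations with $|Y|\lesssim b$. A visit to this strip lasts about $\tau=Nb^{1/H}$ sampling steps. During one visit the relative sampling error is $\tau^{-1/2}$, while $\theta$ may inflate the squared increments by a relative amount $b^2N^{2H-2\alpha}$. The vanishing moments of $K$ make this inflation cancel on average, whatever $\theta$ is. Both errors then average out over the visits, so they should be balanced within a single visit. This gives $\tau=N^{4\alpha/(4H+1)}$ and $b=b_N$. The proof proceeds in three steps.
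\begin{description}
\item[\textbf{Step 1:}] Identification of $V_d(b)$. After normalization it equals $d^{2H}$ times a weighted local time, up to an error of order $r_N$ (Propositions \ref{main} and \ref{denom}).
\item[\textbf{Step 2:}] Selection of $b$ from the data, which gives the upper bound (Theorem \ref{upper}).
\item[\textbf{Step 3:}] Construction of a random amplitude whose local variance is itself random. Outside the strip it absorbs a change of $H$, which gives the lower bound (Theorem \ref{lower}).
\end{description}

\section{Preliminary results}
We pass to the unit grid by setting
$$
X_j=N^HB_H(j/N),\quad \theta_j=\theta(j/N),\quad \lambda=bN^H,\quad F_j(x)=F(\theta_jx/\lambda).
$$
Then $X$ is again a standard fBm. We also put $\tau=\lambda^{1/H}$ and $\eta=\tau^{-H-1/4}$. Under \textbf{(A2)} we have $\tau\asymp N^{\min\{1,4\alpha/(4H+1)\}}$, and therefore
\begin{equation}\label{scales}
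1\lesssim\lambda\lesssim\tau\lesssim N,\qquad N^{-\alpha}+N^{-2}\lesssim\eta\lesssim1/\lambda,\qquad \lambda^4\eta^4=1/\tau .
\end{equation}
The smoothness of $\theta$ will only be used through
\begin{equation}\label{dtheta}
|\theta_{j+k}-\theta_j|\lesssim\eta+1/N,\qquad|\nabla_k[\theta_\cdot](j)|\lesssim\eta\qquad(1\le k\le4).
\end{equation}

\subsection{Averaging over the level of $X$}
For a function $\psi=\psi(X)$ of finitely many values of $X$, write $\psi[x]=\psi(x+X)$ and
$$
\langle\psi,\psi'\rangle=\E\int_\R\psi[x]\,\psi'[x]\dd x .
$$
The next lemma replaces the law of the level of $X$ by Lebesgue measure. No centering is needed, so it controls bias and variance together.

\begin{lemma}\label{flat}
\begin{description}
\item[(a)] If $\psi\ge0$ depends only on values of $X$ in $[m,8m]$, then $\E\psi\lesssim m^{-H}\,\E\int\psi[x]\dd x$.
\item[(b)] If $\psi_i$ depends only on $X_{i-4},\ldots,X_{i+4}$, then
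$$
\E\Big(\sum_{8\le i\le N}\psi_i\Big)^2\lesssim N^{1-H}\max_i\sum_{i'}|\langle\psi_i,\psi_{i'}\rangle| .
$$
\end{description}
\end{lemma}
\textbf{Proof.} Let $f$ be smooth, supported in $[1/2,9]$ and equal to $1$ on $[1,8]$. By (\ref{fbm}) and Fourier inversion there is a Gaussian variable $\xi$ with $Cov(\xi,B_H(t))=f(t)$ and $Var(\xi)\asymp\int|\widehat f|^2|\omega|^{2H+1}\dd\omega\lesssim1$. Regressing on $\xi$ and rescaling, we can write $X=Z+X'$ on $[m,8m]$, where $Z$ is a real Gaussian variable independent of $X'$ and $Var(Z)\gtrsim m^{2H}$. The density of $Z$ is $\lesssim m^{-H}$, and $\int\psi(x+X')\dd x=\int\psi(x+X)\dd x$. This proves (a). For (b), apply (a) to the square of the sum over $2m\le i<4m$, for $m=4,8,16,\ldots$, and add the $L^2$ norms. $\square$

\subsection{Identification of $V_d(b)$}
Define
$$
\mathcal L_N(b)=\frac1{Nb}\sum_{j=1}^N\theta_j^2K(Y_j/b)=N^{H-1}\sum_{j=1}^N\theta_jF_j'(X_j),\qquad v_d=d^{2H}(4-4^H).
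$$
\begin{proposition}\label{main}
Under \textbf{(A2)}, for $d=1,2$,
$$
\E\big|N^{2H-1}V_d(b)-v_d\,\mathcal L_N(b)\big|^2\lesssim\frac1{Nb}\asymp r_N^2 .
$$
\end{proposition}
We prove this in the appendix. Since $K$ changes sign, we also need to keep $\mathcal L_N(b)$ away from zero.

\begin{proposition}\label{denom}
If $\alpha<H_0+1/4$ and \textbf{(A2)} holds, then
$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup\PP\big(\mathcal L_N(b)\le\varepsilon\big)=0 .
$$
\end{proposition}
\textbf{Proof.} Let $p_h$ be the $\mathcal N(0,h^2)$ density and $\mathcal L_N^h=N^{-1}\sum_j\theta_jp_h(B_H(j/N))$. Here $b\to0$, so we may assume $b\le h$. The variables $\psi_j=\theta_j(F_j'-p_{hN^H})(X_j)$ add up to $N^{1-H}(\mathcal L_N(b)-\mathcal L_N^h)$, and $|\psi_j|+\langle\psi_j,\psi_j\rangle\lesssim1$. The Fourier transform of $F_j'-p_{hN^H}$ has modulus $\lesssim\min\{1,hN^H|\omega|\}$. With $\kappa=(1-H_0)/2$ and $r=|j-j'|\ge1$, Plancherel's theorem gives
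$$
|\langle\psi_j,\psi_{j'}\rangle|\lesssim\int(hN^H|\omega|)^\kappa e^{-\omega^2r^{2H}/2}\dd\omega\lesssim h^\kappa N^{H\kappa}r^{-H(1+\kappa)}.
$$
As $H_0(1+\kappa)<1$, Lemma \ref{flat} yields
\begin{equation}\label{smooth}
\E|\mathcal L_N(b)-\mathcal L_N^h|^2\lesssim h^\kappa+N^{H-1},
\end{equation}
with a constant independent of $h$.

Next, $L\mathcal L_N^h\ge N^{-1}\sum_jp_h(B_H(j/N))$. With a common white noise in (\ref{fbm}), the right side tends in $L^2$ to $\int_0^1p_h(B_{H_0}(t))\dd t$, uniformly under \textbf{(A0)}. As $h\to0$ this integral tends in $L^2$ to $\ell_1$, where $\ell_t$ is the local time of $B_{H_0}$ at zero on $[0,t]$ (see Geman and Horowitz 1980).

Finally $\ell_1>0$ almost surely. Indeed, by scaling and monotonicity, $\PP(\ell_1>0)=\PP(\ell_t>0\mbox{ for all }t>0)$. The last event is invariant under scaling. The scaling flow is ergodic, because the stationary Gaussian process $e^{-H_0t}B_{H_0}(e^t)$ has a covariance tending to zero. Since $\E\ell_1>0$, the probability is $1$. We conclude from (\ref{smooth}) by letting $n\to\infty$, then $h\to0$, then $\varepsilon\to0$. $\square$

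\section{Identification of $H$ from $\{Y(u/2^n)\}_{u=0,\ldots,2^n}$}
\subsection{Selection of the bandwidth and the upper bound}
We only need $b_N$ up to a bounded factor, so a pilot estimator with error of order $1/n$ is enough. Let $\widetilde H$ be the point of $[0,1]$ nearest to $-n^{-1}\log_2|Y_1|$, and let $J_n$ be the integer part of $n(1-2\rho(\alpha,\widetilde H))$. Define $\widehat b$ as follows:
\begin{description}
\item[$-$] if $J_n>\sqrt n$, then $\widehat b=2^{-J_n}$;
\item[$-$] otherwise $\widehat b$ is the least $b\in\{1,2,4,\ldots\}$ with $K(Y_u/b)\ge K(0)/2$ for all $u$.
\end{description}

\begin{theorem}\label{upper}
For all $H_0\in(0,1)$, $\alpha\in[0,2]$ and $L>1$,
$$
\widehat H(\widehat b)-H=\OP\big(N^{-\rho(\alpha,H_0)}\big).
$$
\end{theorem}
\textbf{Proof.} Since $Y_1=\theta_1N^{-H}X_1$ with $X_1$ standard normal, $\widetilde H-H_0=\OP(1/n)$. The function $\rho(\alpha,\cdot)$ is Lipschitz, so $J_n=n(1-2\rho)+\OP(1)$.

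If $\alpha<H_0+1/4$, the first rule applies with probability tending to $1$. If $\alpha\ge H_0+1/4$, then $b_N=1$ and the second rule applies with probability tending to $1$; it gives $1\le\widehat b\lesssim1+\max_u|Y_u|=\OP(1)$. In both cases, outside an event whose probability is small when $A$ is large, $\widehat b$ is one of the boundedly many powers of two in $[b_N/A,Ab_N]$. Proposition \ref{main} applies to each of them, so
$$
N^{2H-1}V_d(\widehat b)=v_d\,\mathcal L_N(\widehat b)+\OP(r_N),\qquad d=1,2 .
$$
Moreover $1/\mathcal L_N(\widehat b)=\OP(1)$. In the first case this follows from Proposition \ref{denom}, and in the second from $\mathcal L_N(\widehat b)\ge K(0)/(2L^2\widehat b)$. Hence $V_2(\widehat b)/V_1(\widehat b)=4^H+\OP(r_N)$. $\square$

The estimator does not use $L$. By conditioning, the bound therefore also holds when $\theta$ is a positive continuous process, independent of $B_H$, with $\alpha$-H\"older paths. An example is the exponential of a Brownian motion, with any $\alpha<1/2$.

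\subsection{Optimality of the rate}
\begin{theorem}\label{lower}
For all $H_0\in(0,1)$, $\alpha\in[0,2]$ and $L>1$ there is $c>0$ such that, for all large $n$ and every estimator $\check H$,
$$
\sup\PP\big(|\check H-H|\ge cN^{-\rho(\alpha,H_0)}\big)\ge\frac13 .
$$
\end{theorem}
The theorem rests on the following proposition, which is proved in the appendix.

\begin{proposition}\label{tv}
Fix $c_0>0$. There are numbers $k_\delta$, tending to $1$ as $\delta\to0$, with the following property. For $n$ large and $0<\delta\le1/n$, there is a random vector $U$ in $\R^N$, independent of $B_{H_0}$ and $B_{H_0+\delta}$, with $\max_t|U_t|\le c_0N^{-\alpha}$, such that the laws of
$$
\big(e^{U_t}B_{H_0}(t)\big)_{t=1}^N\qquad\mbox{and}\qquad\big(k_\delta e^{U_t}B_{H_0+\delta}(t)\big)_{t=1}^N
$$
are at total variation distance $\lesssim\delta/r_N$.
\end{proposition}
\textbf{Proof of Theorem \ref{lower}.} Take $\delta=2cr_N$. Let $f$ be smooth and supported in $(-1/2,1/2)$, with $f(0)=1$. Put $\theta^{(0)}(s)=\exp\big(\sum_tU_tf(Ns-t)\big)$ and $\theta^{(1)}=k_\delta N^\delta\theta^{(0)}$. For $j=0,1,2$, the $j$th derivative of $\theta^{(0)}-1$ is bounded by $C_fc_0N^{j-\alpha}$ when $c_0\le1$. Also $k_\delta N^\delta\to1$. So both amplitudes belong to $\Theta(\alpha,L)$ if $c_0$ is small and $n$ is large.

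By self-similarity, the two laws in Proposition \ref{tv} are those of $(N^{H_0}Y_u)_{u\ge1}$ under $(H_0,\theta^{(0)})$ and $(H_0+\delta,\theta^{(1)})$, averaged over $U$. For small $c$ their distance is at most $1/3$. The events $\{|\check H-H_0|<\delta/2\}$ and $\{|\check H-H_0-\delta|<\delta/2\}$ are disjoint. Hence one of the two averaged error probabilities is at least $1/3$. $\square$

\section{An application to the model with an unknown link}\label{link}
We return to the model of Jin et al.\ (2018), with constant $H$:
$$
Y(t)=\Phi(\theta(t)B_H(t)).
$$
Here $\Phi\in C^2(\R)$ is unknown, $0<c_1\le|\Phi'|\le c_2$ on $\R$, and $|\Phi''|\le c_2$ on $[-1,1]$. Since $B_H(0)=0$, the level $\Phi(0)=Y(0)$ is observed.

\begin{corollary}\label{cor}
Let $\alpha<H_0+1/4$, and compute $\widehat H(\widehat b)$ from $Y-Y(0)$. Then, uniformly in $\Phi$,
$$
\widehat H(\widehat b)-H=\OP\big(N^{-\rho}+N^{-(1-2\rho)}\big).
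$$
In particular $N^{-\rho}$ is still the minimax rate whenever $\rho\le1/3$.
\end{corollary}
\textbf{Proof.} The estimator is unchanged when $Y$ changes sign, and $|\Phi'(0)|$ can be absorbed in $\theta$ by enlarging $L$. So we may assume $\Phi(0)=0$, $\Phi'(0)=1$ and $|\Phi'(y)-1|\lesssim|y|$. The pilot estimator keeps its accuracy. On the unit grid, $\theta_jX_j$ is replaced by $\Phi_N(\theta_jX_j)$, where $\Phi_N(y)=N^H\Phi(N^{-H}y)$. Since $\Phi_N(y)/y\asymp1$ and $K$ is a Schwartz function,
$$
|\Phi_N'(y)-1|\lesssim\frac{b|y|}\lambda,\qquad
\Big|\frac{\dd}{\dd y}\Big(F\big(\Phi_N(y)/\lambda\big)-F(y/\lambda)\Big)\Big|\lesssim\frac b\lambda\Big(1+\frac{|y|}\lambda\Big)^{-5}.
$$
We use the variables $M_i$, $e_i$ of (\ref{envelope}) in the appendix, with $x=0$. The $i$th term of $N^HV_d(b)$ changes by $\lesssim b\lambda^{-1}M_i^3e_i^{-2}$. By Lemma \ref{flat} (a) and (\ref{envelope}), this has expectation $\lesssim b\,i^{-H}$. Thus $N^{2H-1}V_d(b)$ changes by $\OP(b)$, and the proof of Theorem \ref{upper} gives the error $\OP(r_N+b_N)$. The lower bound is Theorem \ref{lower}, with a linear link. $\square$

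\section{Comparison to quadratic variations and related results}
If $F$ is replaced by the identity, (\ref{V}) becomes the classical estimator of Istas and Lang (1997) and Kent and Wood (1997). Consider an amplitude with $\theta_u=1+c(-1)^uN^{-\alpha}$. It adds about $16c^2N^{1-2\alpha}\int_0^1B_H^2$ to the quadratic variation at lag $1$, and no such term at lag $2$. The main term is of order $N^{1-2H}$. So the classical estimator has an error of order $N^{-2(\alpha-H)}$ when $H<\alpha<H+1/4$, and it is not uniformly consistent when $\alpha\le H$. An error term of the same form is caused by a rough Hurst function in Bardet and Surgailis (2013, Proposition 1). For $H=1/2$ the exponents compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\alpha$ & $0$ & $1/4$ & $1/2$ & $5/8$ & $3/4$\\ \hline
quadratic variations & $0$ & $0$ & $0$ & $1/4$ & $1/2$\\ \hline
minimax exponent $\rho$ & $1/4$ & $1/3$ & $5/12$ & $11/24$ & $1/2$\\ \hline
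\end{tabular}
\end{center}

A gap of $1/4$ between two regularities is familiar from mixed fBm (Cheridito 2001; van Zanten 2007) and from variance estimation with a rough mean (Wang et al.\ 2008). The latter paper hides a change of variance in a random mean, and our prior builds on that idea. Shen et al.\ (2020) showed that a random design improves the rate in that problem. In our model the path itself plays the part of the design. A prior on $\theta$ cannot depend on the path, so it must be able to absorb a change of $H$ at every level that the path might reach.

Our estimator needs $\alpha$; a smaller value is safe but gives its own, slower, rate. We have not treated amplitudes that vanish or a time-varying $H$. With an unknown link and $\rho>1/3$, the bound of Corollary \ref{cor} does not match Theorem \ref{lower}.

\section{Appendix}
\subsection{Proof of Proposition \ref{main}}
\subsubsection{Decomposition into local terms}
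Fix $d$. Let $a_0=-2$, $a_{\pm d}=1$, and $a_j=0$ otherwise. For $k\in\{d,2d\}$ put
\begin{align*}
R_{jl}&=X_lF_j(X_j)+\tfrac12|j-l|^{2H}F_j'(X_j),\qquad
\psi_i=\sum_{j,l}a_{j-i}a_{l-i}\theta_lR_{jl},\\
\phi_i&=(\theta_{i+k}-\theta_i)\big(F_{i+k}'(X_{i+k})-F_i'(X_i)\big).
\end{align*}
The first part of $R_{jl}$ contributes $N^HV_d(b)$ to $\sum_{i=d}^{N-d}\psi_i$. The second part contributes, for each $j$ with $2d\le j\le N-2d$,
$$
F_j'(X_j)\Big(-v_d\theta_j+\tfrac12(2d)^{2H}\nabla_{2d}[\theta_\cdot](j)-2d^{2H}\nabla_d[\theta_\cdot](j)\Big).
$$
Sum by parts and use $|F_j'|\lesssim1/\lambda$. Up to an error $\lesssim1/\lambda$, the difference $N^HV_d(b)-v_dN^{1-H}\mathcal L_N(b)$ is then a linear combination, with bounded coefficients, of $\sum\psi_i$ and the two sums $\sum\phi_i$. The terms with $i<8$ have $L^2$ norm $\lesssim1/\lambda$, because $|F_j(x)|\lesssim|x|/\lambda$. Since $N^{1-H}\lambda=Nb$, Lemma \ref{flat} reduces the proposition to
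\begin{equation}\label{rows}
\sum_{i'}|\langle\psi_i,\psi_{i'}\rangle|+\sum_{i'}|\langle\phi_i,\phi_{i'}\rangle|\lesssim\frac1\lambda .
\end{equation}

Let $M_i=1+\max_{|j-i|\le4}|X_j-X_i|$ and $e_i=1+(|x+X_i|-M_i)_+/\lambda$. Let $I$ be the interval spanned by the points $\theta_j(x+X_j)$, $|j-i|\le4$. By (\ref{scales}), (\ref{dtheta}) and the positivity of $\theta$,
\begin{equation}\label{envelope}
|I|\lesssim M_ie_i,\qquad e_i\lesssim1+\frac{|y|}\lambda\lesssim M_ie_i\quad(y\in I),\qquad\int e_i^{-2}\dd x\lesssim M_i\lambda .
\end{equation}
The decay of $K$ gives $|\psi_i[x]|+|\phi_i[x]|\lesssim\lambda^{-1}M_i^2e_i^{-2}$. So these functions are integrable in $x$, and $\langle\psi_i,\psi_i\rangle+\langle\phi_i,\phi_i\rangle\lesssim1/\lambda$. By the Cauchy--Schwarz inequality, it remains to treat $r=|i-i'|\ge16$.

\subsubsection{An exact formula for $\langle\psi_i,\psi_{i'}\rangle$}
Put $f_j(\omega)=\widehat K(\lambda\omega/\theta_j)/\omega$. Away from $\omega=0$, the Fourier transform of $x\mapsto R_{jl}[x]$ is
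$$
\widehat R_{jl}(\omega)=e^{\ii\omega X_j}\Big(f_j'(\omega)-\ii(X_l-X_j)f_j(\omega)+\frac\omega2|j-l|^{2H}f_j(\omega)\Big).
$$
For a centered Gaussian vector $(Z,Z')$, with $Z$ real-valued, and a polynomial $P$, we have $\E[e^{\ii Z}P(Z')]=e^{-Var(Z)/2}\,\E P(Z'+\ii\,Cov(Z',Z))$. We apply this with $Z=\omega(X_j-X_{j'})$. The terms in $|j-l|^{2H}$ and $|j'-l'|^{2H}$ cancel, which is the reason for the second part of $R_{jl}$. With
$$
z=(z_0,z_1,z_2,z_3)=\lambda^{-2}\big(|j-j'|^{2H},|l-j'|^{2H},|j-l'|^{2H},|l-l'|^{2H}\big),
$$
we obtain $\E\big[\widehat R_{jl}(\omega)\overline{\widehat R_{j'l'}(\omega)}\big]=\lambda^4\mathcal W(\lambda\omega;z,\theta_j,\theta_{j'})$, where
\begin{align*}
\mathcal W(w;z,s,\tilde s)=e^{-w^2z_0/2}\Big\{&\Big(f'+\frac w2(z_1-z_0)f\Big)\Big(\tilde f'+\frac w2(z_2-z_0)\tilde f\Big)\\
&+\frac12(z_1+z_2-z_0-z_3)f\tilde f\Big\},
\end{align*}
$f(w)=\widehat K(w/s)/w$ and $\tilde f(w)=\widehat K(w/\tilde s)/w$. We let $s,\tilde s$ range over $[L^{-2},L^2]$. For $|w|\le L^{-2}$ we have $f=\tilde f=1/w$, so $\mathcal W$ coincides with
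$$
\mathcal W_0(w;z)=e^{-w^2z_0/2}\Big\{\frac1{w^4}+\frac{z_0-z_3}{2w^2}+\frac{(z_1-z_0)(z_2-z_0)}4\Big\}.
$$
Its singular part at $w=0$ is $w^{-4}-z_3/(2w^2)$. This does not depend on $j$, and it is annihilated by $\sum_ja_{j-i}$. Plancherel's theorem therefore gives
\begin{equation}\label{exact}
\langle\psi_i,\psi_{i'}\rangle=\lambda^3\sum_{j,l,j',l'}a_{j-i}a_{l-i}a_{j'-i'}a_{l'-i'}\,\theta_l\theta_{l'}\,G(z,\theta_j,\theta_{j'}),
\end{equation}
where
$$
G(z,s,\tilde s)=\frac1{2\pi}\int_\R\Big(\mathcal W-\frac1{w^4}+\frac{z_3}{2w^2}\Big)\dd w .
$$
We need two properties of $G$.
\begin{itemize}
\item $G$ is smooth on $\R^4\times[L^{-2},L^2]^2$. Indeed $\mathcal W$ has compact support in $w$, and the integrand is smooth across $w=0$.
\item For $z_0>0$, define $G_0(z)$ in the same way from $\mathcal W_0$. It is smooth, homogeneous of degree $3/2$, and independent of $s,\tilde s$. The difference $G-G_0$ is an integral over $|w|\ge L^{-2}$. So it is $\lesssim e^{-cz_0}$, as is each of its derivatives, when $z_0\asymp|z|\gtrsim1$.
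\end{itemize}

\subsubsection{Proof of (\ref{rows})}
On $[i-d,i+d]$, let $\log\vartheta$ be the quadratic polynomial which interpolates $\log\theta_j$ at $j=i-d,i,i+d$. Do the same near $i'$. Then $L^{-2}\le\vartheta\le L^2$. By (\ref{scales}), (\ref{dtheta}) and $r\le N$,
$$
|\vartheta'|\lesssim\eta+1/r,\qquad|\vartheta''|+|\vartheta'|^2\lesssim\eta .
$$
The sum in (\ref{exact}) is a second difference in each of four variables. It is therefore bounded by a constant times the maximum modulus of
$$
\partial_j^2\partial_l^2\partial_{j'}^2\partial_{l'}^2\big[\vartheta(l)\vartheta(l')G(z,\vartheta(j),\vartheta(j'))\big]
$$
over real $j,l\in[i-d,i+d]$ and $j',l'\in[i'-d,i'+d]$. Put $\kappa=r^H/\lambda$. Each $z_p$ is $\asymp\kappa^2$ and depends on two of the four variables. Its derivatives of order $q$ are $\lesssim\kappa^2r^{-q}$.
\begin{description}
\item[Case (i)] $r\le\tau$. Here $\kappa\le1$ and the derivatives of $G$ are bounded. Expand by the chain rule, and share the factor $\kappa^2$ of each differentiated $z_p$ equally between its two variables. If both derivatives in a variable fall on $\vartheta$, that variable contributes $\lesssim\eta$. Otherwise it contributes $\lesssim\kappa r^{-1}(\eta+r^{-1})$. Hence
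$$
|\langle\psi_i,\psi_{i'}\rangle|\lesssim\lambda^3(\eta+\kappa r^{-2})^4\lesssim\frac1\lambda\Big(\frac1\tau+r^{4H-8}\Big).
$$
\item[Case (ii)] $r>\tau$. Here $r^{-2}\lesssim\eta$. The function $G_0(z)$ is of size $\kappa^3$. In its contribution the variables $j,j'$ give a factor $r^{-2}$ each, and $l,l'$ give a factor $\eta$ each. In the contribution of $G-G_0$ every variable gives $\eta$, up to powers of $\kappa$ which the exponential absorbs. Hence
$$
|\langle\psi_i,\psi_{i'}\rangle|\lesssim\eta^2r^{3H-4}+\frac1{\lambda\tau}e^{-c(r/\tau)^{2H}} .
$$
\end{description}
Since $\eta^2\tau^{3H-3}=\tau^{H-7/2}\lesssim1/\lambda$, the sum over $r$ is $\lesssim1/\lambda$.

Similarly, $\lambda\langle\phi_i,\phi_{i'}\rangle$ is $(\theta_{i+k}-\theta_i)(\theta_{i'+k}-\theta_{i'})$ times a mixed first difference, in $j$ and $j'$, of
$$
\frac1{2\pi}\int\widehat K(w/\theta_j)\widehat K(w/\theta_{j'})e^{-w^2z_0/2}\dd w .
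$$
This is a smooth function of $(z_0,\theta_j,\theta_{j'})$. For $z_0\gtrsim1$ it differs from $(2\pi z_0)^{-1/2}$ by a function whose derivatives are $\lesssim e^{-cz_0}$. Interpolating $\theta$ linearly, we get
$$
\lambda|\langle\phi_i,\phi_{i'}\rangle|\lesssim\Big(\eta+\frac1N\Big)^2\Big(r^{-2}+\eta^2e^{-c(r/\tau)^{2H}}\Big)\lesssim r^{-2}+\frac1\tau e^{-c(r/\tau)^{2H}} .
$$
The sum over $r$ is bounded, and (\ref{rows}) follows. $\square$

\subsection{A lemma on Gaussian polynomials}
Let $(\omega_i)$ be a finite standard Gaussian vector. A \emph{field} is an operator $\mathbf u=\sum_iu_i\,\partial/\partial\omega_i$. We put $\|\mathbf u\|^2=\sum_i\E u_i^2$. The adjoint of $\mathbf u$ for the Gaussian measure is $\mathbf u^*P=\sum_i\big(\omega_iu_iP-\partial_i(u_iP)\big)$. Thus $\E[\mathbf u\mathbf vT]=\E[T\,\mathbf v^*\mathbf u^*1]$.

\begin{lemma}\label{poly}
Let $P$ and the coefficients of $\mathbf u,\mathbf v$ be polynomials of degree at most $D$. There is a constant $C_D$, independent of the dimension, such that:
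\begin{description}
\item[(a)] $\|\mathbf v^*\mathbf u^*1\|_2\le C_D\|\mathbf u\|\,\|\mathbf v\|$;
\item[(b)] if $x$ is a linear form in $(\omega_i)$ with variance $s^2>0$, and $f\ge0$, then $\E[P^2f(x)]\le C_D\|P\|_2^2\,s^{-1}\int f$.
\end{description}
\end{lemma}
\textbf{Proof.} We use two standard facts (Nualart 2006, Chapter 1). First, $\|\mathbf u^*1\|_2^2\le\|\mathbf u\|^2+\sum_{i,j}\E(\partial_ju_i)^2\le(1+D)\|\mathbf u\|^2$. Second, $\|P\|_4\le3^{D/2}\|P\|_2$ by hypercontractivity, so that $\|P\mathbf v\|\le3^D\|P\|_2\|\mathbf v\|$. Since $\mathbf v^*P=(P\mathbf v)^*1$, (a) follows. For (b), write $\E[P^2|x]=Q(x/s)$, where $Q\ge0$ is a polynomial in one variable of degree at most $2D$. All norms on such polynomials are equivalent, so $\max_yQ(y)e^{-y^2/2}\le C_D\E P^2$. $\square$

\subsection{Proof of Proposition \ref{tv}}
In this proof $H=H_0$. Vectors are functions on $\{0,\ldots,N\}$ vanishing at $0$, and products are pointwise. The letters $m,m'$ denote powers of two. If $\alpha<H+1/4$, let $\tau$ be the least power of two with $\tau\ge N^{4\alpha/(4H+1)}$; then $\tau\le N$. Otherwise let $\tau=2N$. As before, $\lambda=\tau^H$ and $\eta=\tau^{-H-1/4}$. In both cases $N^{1-H}\lambda\asymp r_N^{-2}$. We also fix
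$$
(\gamma,J)=\begin{cases}(H+\frac12,\ 0)&\mbox{if }H<\frac12,\\[2pt]
\big(\frac{1+H}2,\ \lceil\frac1{1-H}\rceil\big)&\mbox{if }H\ge\frac12,\end{cases}
\qquad\epsilon=\frac{\gamma-H}2,\qquad y_m=\lambda m^\gamma .
$$
Thus $H<\gamma<1$, $\epsilon\le1/4$ and $(J+1)(\gamma-H)\ge1/2$.

\subsubsection{Decomposition of the change of covariance into pulses}
Let $\varphi\ne0$ be smooth and supported in $(0,1)$. Put $\varphi_{a,s}(t)=\varphi((t-s)/a)-\varphi(-s/a)$. By translation and scaling, for $0<h<1$,
$$
\int_0^\infty\!\!\int_\R a^{2h-2}\big(\varphi_{a,s}(t)-\varphi_{a,s}(t')\big)^2\dd s\dd a=k(h)^2|t-t'|^{2h},
$$
where $k$ is finite, positive and continuous. Normalize $\varphi$ so that $k(H)=1$, and put $k_\delta=k(H+\delta)$. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $B_H$ and $k_\delta B_{H+\delta}$ on the grid. Then
$$
\Sigma_1-\Sigma_0=\iint(a^{2\delta}-1)a^{2H-2}\,\varphi_{a,s}\otimes\varphi_{a,s}\dd s\dd a .
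$$
For $m\ge2$, the \emph{cell} $(m,k)$ is the set where $m/2<a\le m$ and $(k-1)m\le s<km$. The cell $(1,k)$ is the set where $a\le1$ and $k-a<s<k$; the other pulses with $a\le1$ vanish on the grid. Only the cells with $0\le k\le\lceil N/m\rceil$ contribute, and $a^{2\delta}-1$ has a constant sign in each. Writing $g=m^H\varphi_{a,s}$, we get
\begin{equation}\label{cells}
\Sigma_1-\Sigma_0=\sum_{m,k}w_m\int g\otimes g\dd\nu_{m,k}(g),\qquad|w_m|\lesssim\delta m^{2\delta}\log(2m),
\end{equation}
where each $\nu_{m,k}$ is a probability measure. On the grid, the pulses of the cell $(m,k)$ satisfy
\begin{equation}\label{pulse}
|g|\lesssim m^H,\qquad|g(t)-g(t')|\lesssim m^{H-1}|t-t'|,\qquad|\nabla_{m'}g|\lesssim m^{H-2}m'^2 .
\end{equation}
If $k\ge1$, they vanish outside the window $I_{m,k}=((k-1)m,(k+1)m)$. If $k=0$, they are constant on $[m,N]$.

\subsubsection{Gaussian coordinates}
For $m\le N$ and $1\le k\le N/m$, let $\Lambda_{m,k}(t)=(1-|t/m-k|)_+$. Let $\Sigma_u=(1-u)\Sigma_0+u\Sigma_1$ for $u\in[0,1]$. We claim that, for some $c_3>0$,
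\begin{equation}\label{frame}
\Sigma_u\ge2c_3^2\sum_{m,k}m^{2H}\Lambda_{m,k}\otimes\Lambda_{m,k}.
\end{equation}
Let $\mu$ be a signed measure on the grid. By adjusting its mass at $0$, we may assume that its total mass is zero. We have $\int\Lambda_{m,k}\dd\mu=f(km)$, where $f=(1-|\cdot|/m)_+*\mu$ and $|\widehat f|\lesssim m(1+m|\omega|)^{-2}|\widehat\mu|$. Since $2-H>1$, periodization and the Cauchy--Schwarz inequality give
$$
\sum_kf(km)^2\lesssim\frac1m\int|\widehat f|^2(1+m|\omega|)^{2-H}\dd\omega\lesssim m\int\frac{|\widehat\mu|^2\dd\omega}{(1+m|\omega|)^{2+H}} .
$$
Multiply by $m^{2H}$ and sum over $m$. As $2H+1<2+H$, the result is $\lesssim\int|\widehat\mu|^2|\omega|^{-2H-1}\dd\omega\asymp Var(\int B_H\dd\mu)$. The same holds for $H+\delta$, and (\ref{frame}) follows.

We can thus realize $X\sim\mathcal N(0,\Sigma_u)$ as
$$
X=X'+c_3\sum_{m,k}m^H\xi_{m,k}\Lambda_{m,k},
$$
where the $\xi_{m,k}$ are independent standard normal variables, and $X'$ is an independent Gaussian vector with covariance at least $\Sigma_u/2$. Let $X^{(m)}$ be what remains of $X$ after removing the terms of scale at most $m$. Since $N^\delta\le2$, uniformly in $u$,
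\begin{equation}\label{moments}
\begin{gathered}
\|X(t)-X(t')\|_2\lesssim|t-t'|^H,\qquad\|X(t)-X^{(m)}(t)\|_2\lesssim m^H,\\
\|X^{(m)}(t)\|_2\gtrsim t^H .
\end{gathered}
\end{equation}

\subsubsection{The random amplitude}
If $\alpha\ge H+1/4$, take $U=0$. Otherwise, for each $m\le N/\tau$, group the indices $k=1,\ldots,N/m$ into blocks of $\tau$ consecutive ones, and let $j(k)=\lceil k/\tau\rceil$ be the block of $k$. For $p=0,1,2,\ldots$ take the following objects, independent of each other and of $(X',\xi)$:
\begin{description}
\item[$-$] standard normal variables $\zeta_{m,k}$, one for each hat function;
\item[$-$] vector Brownian motions $W_{m,p,k}$ with covariance $\int g\otimes g\dd\nu_{m,k}$ per unit time;
\item[$-$] times $q_{m,p,j}$ with density $\varpi(q)=2\sin^2(\pi q)$ on $[0,1]$.
\end{description}
Let $S_{m,p,k}$ be the first time at which $\|W_{m,p,k}\|_\infty$ reaches $m^H(m2^p)^\epsilon$. This motion has fewer than $2m$ nonzero coordinates, each with variance $\lesssim m^{2H}$ per unit time. Therefore
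\begin{equation}\label{stop}
\PP(S_{m,p,k}\le1)\lesssim m\exp\big(-c(m2^p)^{2\epsilon}\big)\lesssim4^{-p}.
\end{equation}
With $\sigma_{m,p}=c_4\eta\,m^{-H}(m2^p)^{-2\epsilon}$, put
\begin{align*}
U={}&c_4\eta\sum_{m\le N}\sum_km^{-\epsilon}\arctan(\zeta_{m,k})\Lambda_{m,k}\\
&+\sum_{m\le N/\tau}\sum_{p,k}\sigma_{m,p}W_{m,p,k}\big(q_{m,p,j(k)}\wedge S_{m,p,k}\big).
\end{align*}
Each point lies in at most two windows of a given scale, and $\eta\le N^{-\alpha}$. So $\|U\|_\infty\le c_0N^{-\alpha}$ if the constant $c_4$ is small. The time $q_{m,p,j}$ is a random variance shared by a whole block. The layer $p$ will be used when $|X|$ is near $2^py_m$ on that block.

Let $Z=e^UX$, and let $T=T(Z)$ be a smooth compactly supported function with $|T|\le1$. Such functions determine the total variation distance. Write $\partial_g$ for differentiation in $X$, and $D_g$ for differentiation in $U$, in the direction $g$. By Gaussian interpolation and (\ref{cells}),
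\begin{equation}\label{heat}
\frac{\dd}{\dd u}\E T=\frac12\sum_{m,k}w_m\int\E[\partial_g^2T]\dd\nu_{m,k}.
\end{equation}
It suffices to show that this is $\lesssim\delta/r_N$ in modulus, uniformly in $u$ and $T$.

\subsubsection{Integration by parts, and the boundary cells}
Given a top scale $m\le N$, every vector $w$ has the expansion $w=\sum_{m'\le m}\sum_{k'}c_{m',k'}\Lambda_{m',k'}$, where $c_{m,k'}=w(k'm)$ and, for $m'<m$, $c_{m',k'}=-\frac12\nabla_{m'}w(k'm')$ if $k'$ is odd and $c_{m',k'}=0$ if $k'$ is even. Define the fields
$$
\mathbf A[w]=\sum\frac{c_{m',k'}}{c_3m'^H}\frac\partial{\partial\xi_{m',k'}},\qquad
\mathbf B[w]=\sum\frac{c_{m',k'}m'^\epsilon}{c_4\eta}(1+\zeta_{m',k'}^2)\frac\partial{\partial\zeta_{m',k'}} .
$$
The first moves $X$ by $w$. The second, used only when $\alpha<H+1/4$, moves $U$ by $w$. Thus
\begin{equation}\label{action}
\mathbf A[w]Z=e^Uw,\qquad\mathbf B[w]Z=e^UXw .
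\end{equation}
If $w$ vanishes outside $I_{m,k}$, only hat functions vanishing outside $I_{m,k}$ occur, and there are $\lesssim m/m'$ of them at scale $m'$. Suppose that $w$ is moreover a function of $(X',\xi)$ with $\|w(t)-w(t')\|_2\le M(|t-t'|/m)^H$ on the closed window. Then $\|c_{m',k'}\|_2\lesssim M(m'/m)^H$, and summing geometric series gives
\begin{equation}\label{norms}
\|\mathbf A[w]\|\lesssim Mm^{1/2-H},\qquad\mbox{and, if }H\ge\tfrac12,\qquad\|\mathbf B[w]\|\lesssim Mm^\epsilon/\eta .
\end{equation}

For a pulse $g$ of a cell with $m\le N$ and $k\ge1$, let $\mathbf g=\mathbf A[g]$ with top scale $m$. Then $\partial_g^2T=\mathbf g^2T$, and by (\ref{pulse}), $\|\mathbf g\|^2\lesssim\sum_{m'\le m}(m'/m)^{3-2H}\lesssim1$.

For the other cells we use the top scale $N$. If $m\le N$ and $k=0$, each scale $m'>m$ adds a single coefficient of size $\lesssim m^H$, so again $\|\mathbf g\|\lesssim1$. If $m>N$, then (\ref{pulse}) gives $\|\mathbf g\|^2\lesssim(N/m)^{2-2H}$. By Lemma \ref{poly}, $|\E\partial_g^2T|\lesssim\|\mathbf g\|^2$. These cells therefore contribute $\lesssim\delta n^2$ to (\ref{heat}).

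We shall prove that, for each $m\le N$,
\begin{equation}\label{goal}
\Big|\sum_{k=1}^{N/m}\int\E[\partial_g^2T]\dd\nu_{m,k}\Big|^2\lesssim\frac{y_mN^{1-H}}m\asymp\frac{m^{\gamma-1}}{r_N^2}.
\end{equation}
Since $\gamma<1$, this bounds (\ref{heat}) by a constant times
$$
\delta n^2+\frac\delta{r_N}\sum_m\log(2m)\,m^{(\gamma-1)/2}\lesssim\frac\delta{r_N},
$$
and the proposition follows.

\subsubsection{Proof of (\ref{goal})}
Suppose first that $m>N/\tau$, which is always the case if $\alpha\ge H+1/4$. The sum in (\ref{goal}) equals $\E\big[T\sum_k\int(\mathbf g^*)^21\dd\nu_{m,k}\big]$. The summands are centered and bounded in $L^2$, and they are independent when their windows are disjoint. So the left side of (\ref{goal}) is $\lesssim N/m$. This suffices, because $y_m\ge(\tau m)^H\ge N^H$.

Now let $m\le N/\tau$. Define the level of block $j$ by $x_j=X^{(m)}(j\tau m)$. For $k$ in this block put
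$$
E_{j,p}=\{2^py_m\le|x_j|<2^{p+1}y_m\},\qquad
\chi_k=\sum_{p\ge0}\mathbf 1_{E_{j,p}}\mathbf 1_{\{S_{m,p,k}>q_{m,p,j}\}} .
$$
We split each term as
\begin{equation}\label{split}
\partial_g^2T=\chi_kx_j^{-2}D_g^2T+\big(\partial_g^2T-\chi_kx_j^{-2}D_g^2T\big).
\end{equation}
We shall use twice that
\begin{equation}\label{count}
\sum_j\tau\,(j\tau m)^{-H}\le\sum_{k\le N/m}(km)^{-H}\lesssim N^{1-H}/m .
\end{equation}

\medskip\noindent\textbf{The first term of (\ref{split})} is a change of the variances $q$. Fix $j,p$, and condition on everything except $q=q_{m,p,j}$ and the motions $W_{m,p,k}$ of this block. By It\^o's formula, for almost every $q$,
$$
\frac{\dd}{\dd q}\E[T\,|\,q]=\frac{\sigma_{m,p}^2}2\sum_{k:\,j(k)=j}\E\Big[\mathbf 1_{\{S_{m,p,k}>q\}}\int D_g^2T\dd\nu_{m,k}\,\Big|\,q\Big].
$$
Integrate by parts against $\varpi$, multiply by $2\sigma_{m,p}^{-2}x_j^{-2}\mathbf 1_{E_{j,p}}$, and sum over $j,p$. With $\varrho=-\varpi'/\varpi$ we obtain
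$$
\sum_k\int\E\big[\chi_kx_{j(k)}^{-2}D_g^2T\big]\dd\nu_{m,k}
=\E\Big[T\sum_{j,p}\frac{2\,\mathbf 1_{E_{j,p}}}{\sigma_{m,p}^2x_j^2}\,\varrho(q_{m,p,j})\Big].
$$
The variables $\varrho(q_{m,p,j})$ are centered, have variance $4\pi^2$, and are independent of each other and of the levels. By (\ref{moments}), $\PP(E_{j,p})\lesssim2^py_m(j\tau m)^{-H}$. The choice of $\epsilon$ and the identity $\lambda^4\eta^4=1/\tau$ give $(\sigma_{m,p}y_m)^{-4}=c_4^{-4}\tau2^{8\epsilon p}$. The square of the last display is therefore
$$
\lesssim\sum_j\tau y_m(j\tau m)^{-H}\sum_p2^{(8\epsilon-3)p}\lesssim y_mN^{1-H}/m .
$$

\medskip\noindent\textbf{The second term of (\ref{split})} is treated by Gaussian integration by parts. Fix $k$ and $g$. Write $x=x_{j(k)}$, $Q(t)=X(t)-x$ and $R(t)=X(t)-X(km)$. Since $X=x+Q$, a finite geometric sum gives
$$
\frac{gX}x=g+\frac{Q(km)}xg+\frac{gR(-Q)^J}{x^{J+1}}+X\sum_{i=0}^{J-1}\frac{gR(-Q)^i}{x^{i+2}} .
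$$
Accordingly, with top scale $m$, put
$$
\mathbf r=\frac{Q(km)}x\,\mathbf g+\frac{\mathbf A[gR(-Q)^J]}{x^{J+1}}+\sum_{i=0}^{J-1}\frac{\mathbf B[gR(-Q)^i]}{x^{i+2}} .
$$
By (\ref{action}), $(\mathbf g+\mathbf r)Z=gZ/x=x^{-1}D_gZ$. The fields differentiate only the variables $\xi,\zeta$ of scale at most $m$, which we call the \emph{fine variables}. Neither $x$ nor $\chi_k$ depends on them. Since $D_gT$ is again a function of $Z$, we get $x^{-2}D_g^2T=(\mathbf g+\mathbf r)^2T$. The second term of (\ref{split}) is thus
\begin{equation}\label{second}
\big((1-\chi_k)\mathbf g^2-\chi_k(\mathbf g\mathbf r+\mathbf r\mathbf g+\mathbf r^2)\big)T .
\end{equation}

On the closed window, (\ref{moments}) gives $\|R(t)\|_2\lesssim m^H$ and $\|Q(t)\|_2\lesssim\lambda m^H\le y_m$. By (\ref{pulse}), (\ref{moments}) and H\"older's inequality, (\ref{norms}) applies to $w=gRQ^i$ with $M\lesssim m^{2H}(\lambda m^H)^i$. Since $(J+1)(\gamma-H)\ge1/2$,
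$$
\|\mathbf A[gRQ^J]\|\lesssim m^{H+1/2}(\lambda m^H)^J\le y_m^{J+1}.
$$
The fields $\mathbf B$ occur only when $H\ge1/2$. In that case $1/\eta\le\lambda^2$, so
$$
\|\mathbf B[gRQ^i]\|\lesssim m^\epsilon(\lambda m^H)^{i+2}\le y_m^{i+2}.
$$
Hence $\mathbf r=\sum_{i=1}^{J+1}(y_m/x)^i\mathbf p_i$, where $\|\mathbf p_i\|\lesssim1$ and the coefficients of $\mathbf p_i$ are polynomials of bounded degree in $(X',\xi,\zeta)$.

By Lemma \ref{poly} (a), the expectation of (\ref{second}) is $\E[T\,\Gamma_{k,g}]$, where
$$
\Gamma_{k,g}=(1-\chi_k)P_0+\chi_k\sum_{i=1}^{2J+2}(y_m/x)^iP_i
$$
and the $P_i$ are polynomials of bounded degree with $\|P_i\|_2\lesssim1$. By (\ref{stop}), the conditional mean of $1-\chi_k$ given $(X',\xi,\zeta)$ is $\lesssim\min\{1,y_m^2/x^2\}$. Also $\chi_k=0$ when $|x|<y_m$. Lemma \ref{poly} (b) and (\ref{moments}) now give
$$
\E\Gamma_{k,g}^2\lesssim\sum_i\E\big[P_i^2\min\{1,y_m^2/x^2\}\big]\lesssim y_m\,(j(k)\tau m)^{-H}.
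$$

Finally, condition on everything except the fine variables. Each $\Gamma_{k,g}$ is then centered, since it is a sum of adjoints of fields in these variables. It depends only on the fine variables whose hat functions meet the closure of $I_{m,k}$. So $\Gamma_{k,g}$ and $\Gamma_{k',g'}$ are orthogonal when $|k-k'|\ge5$. By (\ref{count}),
$$
\E\Big(\sum_k\int\Gamma_{k,g}\dd\nu_{m,k}\Big)^2\lesssim y_mN^{1-H}/m .
$$
This proves (\ref{goal}), and with it Proposition \ref{tv}. $\square$

\section*{References}
\begin{description}
\item[] Aza\"is, J.-M. (1990). Conditions for convergence of number of crossings to the local time. \emph{Probab. Math. Statist.} 11.
\item[] Bardet, J.-M. and Surgailis, D. (2013). Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. \emph{Stochastic Process. Appl.} 123.
\item[] Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46.
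\item[] Bussgang, J. J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Res. Lab. Electron., Technical Report 216.
\item[] Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.
\item[] Cioczek-Georges, R. and Mandelbrot, B. B. (1996). Alternative micropulses and fractional Brownian motion. \emph{Stochastic Process. Appl.} 64.
\item[] Feuerverger, A., Hall, P. and Wood, A. T. A. (1994). Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. \emph{J. Time Ser. Anal.} 15.
\item[] F\"ollmer, H., Protter, P. and Shiryaev, A. N. (1995). Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli} 1.
\item[] Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.} 8.
\item[] Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35.
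\item[] Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33.
\item[] Jin, S., Peng, Q. and Schellhorn, H. (2018). Estimation of the pointwise H\"older exponent of hidden multifractional Brownian motion using wavelet coefficients. \emph{Stat. Inference Stoch. Process.} 21; arXiv:1512.05054.
\item[] Kent, J. T. and Wood, A. T. A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. Roy. Statist. Soc. B} 59.
\item[] Mies, F. and Wilkens, B. (2025). Rough Hurst function estimation. arXiv:2511.10103.
\item[] Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item[] Oswald, P. (1994). \emph{Multilevel Finite Element Approximation}. Teubner.
\item[] Peng, Q. and Zhao, R. (2018). A general class of multifractional processes and stock price informativeness. \emph{Chaos Solitons Fractals} 115; arXiv:1708.04217.
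\item[] Podolskij, M. and Rosenbaum, M. (2017). Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208.
\item[] Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.} 68.
\item[] Shen, J. and Hsing, T. (2020). Hurst function estimation. \emph{Ann. Statist.} 48.
\item[] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48.
\item[] van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Process. Appl.} 117.
\item[] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.
\end{description}

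\end{document}
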